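# HOW MUCH CAN MOMENTUM HELP? SIGNED SCHEDULES IN LINEAR STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ganesh, Deb, Thoppe and Budhiraja found that, under persistent noise, a constant heavy-ball parameter in $[0,1]$ does not improve the order of the sample complexity of linear stochastic approximation. We study the same recursion with time-varying scalar parameters, fixed in advance for a given horizon. We allow a class of driving matrices containing theirs, and martingale noise whose variance may grow quadratically with the error. After a burn-in, a schedule with momentum in an arbitrarily small neighbourhood of $[0,1]$ brings the final iterate within a factor $1+\delta$ of the Cramér–Rao error, without averaging. On a family of non-symmetric $d\times d$ matrices with real eigenvalues, it needs $O(1/\epsilon)$ samples, while every schedule with nonnegative momentum needs $e^{\Omega(d)}/\epsilon$.

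For bounded noise variance, the burn-in is polynomial in $1/\delta$ and the conditioning. For state-dependent noise we prove that this is impossible. Real schedules that must serve all scalar problems with eigenvalue in $[1/\kappa,1]$ need a burn-in superpolynomial in $\kappa$ to come within any fixed factor of the Cramér–Rao error. For the factor $1+1/\kappa$, the optimal burn-in is $\kappa^{\Theta(\log\kappa)}$.

## 1 Introduction

Linear stochastic approximation (SA) estimates $\theta^*=A^{-1}b$ from noisy values of $b-A\theta$, where $A\in\mathbb R^{d\times d}$ need not be symmetric. With heavy-ball momentum, the recursion is

$$\theta_{n+1}=\theta_n+\alpha_n(b-A\theta_n+M_{n+1})+\eta_n(\theta_n-\theta_{n-1}),\qquad \theta_{-1}=\theta_0. \tag{1}$$

Ganesh et al. [2021] count the iterations needed to reach mean squared error (MSE) $\epsilon$. Their matrices have distinct positive eigenvalues, and their noise has conditional variance at most $K(1+\|\theta_n-\theta^*\|^2)$. With constant parameters they obtain $\tilde O(K/(\epsilon\lambda_{\min}^2))$ iterations, up to eigenvector conditioning, with or without momentum. They also give a lower bound for constant $\eta\in[0,1]$.

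Their work leaves three matters open. The first is the finite-time effect of time-varying parameters. The second is whether the statistically optimal guarantees known for accelerated, averaged least squares extend to non-symmetric $A$. The third is the suggestion, in their Remark 6, that state-dependent noise is a particular obstacle for momentum.

We address these questions for the final iterate of (1). If $\eta_n$ may leave $[0,1]$ slightly at both ends, the recursion can use its two stored vectors to apply an approximation of $A^{-1}$ to an average of observations. This gives the optimal sample complexity, including its constant. The computation requires long excursions from $\theta^*$, which are expensive under state-dependent noise. Our main lower bound shows that no schedule avoids a superpolynomial cost.

### 1.1 Key Contributions

- **Upper Bound for MSE:** Under a stability assumption on $A$ and a growth assumption on the noise, a horizon-dependent schedule with $\eta_n\in[-\zeta,1+\zeta]$ has MSE at most $(1+\delta)\sigma^2/N$ plus an exponentially small bias, after a burn-in. For i.i.d. observations, $\sigma^2$ is the Cramér–Rao constant $\operatorname{tr}(A^{-1}\Gamma A^{-T})$ (Theorem 3.1).
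- **Exponential separation:** For some well-conditioned non-symmetric matrices with distinct eigenvalues in $[0.3,0.7]$, and additive noise, this schedule beats every schedule with nonnegative momentum by a factor $e^{\Omega(d)}$ (Theorem 3.3).
- **Lower Bound for burn-in:** Consider all scalar problems with $A\in[1/\kappa,1]$ and noise variance $1+(\theta_n-\theta^*)^2$. Over all real schedules, the best burn-in for a fixed factor of the Cramér–Rao error lies between $\kappa^{\Omega(\log\log\kappa)}$ and $\kappa^{O(\log\kappa)}$. For the factor $1+\delta$ with $e^{-\kappa}\le\delta\le1/\kappa$, it is $(1/\delta)^{\Theta(\log\kappa)}$ (Theorem 3.4).

## 2 Related Work

Yuan et al. [2016] and Kidambi et al. [2018] also give negative results for stochastic momentum. The closest positive result for the last iterate of (1) is by Pan et al. [2024]. Building on the step-decay analysis of Ge et al. [2019], they obtain accelerated bias decay for symmetric $A$, with variance optimal up to polylogarithmic factors. Theorem 3.1 reduces the loss to $1+\delta$ and drops symmetry, at the price of a longer burn-in. Theorem 3.4 shows that, under state-dependent noise, an unbounded loss is necessary if the burn-in is to be polynomial. Ma and Zhang [2026] bound predetermined heavy-ball schedules from below in a different setting, noiseless smooth convex optimization.

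The Cramér–Rao error is attained by iterate averaging [Polyak and Juditsky, 1992]. For finite-time results on averaging with momentum, see Jain et al. [2018], Mou et al. [2020] and Suvorikova et al. [2026]. It is also attained by the matrix momentum of Devraj et al. [2018], which uses an estimate of $A$. These methods change either the output or the recursion. We know of no earlier result attaining this error with predetermined scalars in (1) on such a class of matrices, nor of an earlier superpolynomial burn-in lower bound for this task.

Negative momentum is known to help in games [Gidel et al., 2019; Shugart et al., 2026]. Shugart and Altschuler [2025] use steps of opposite sign as finite differences. Our construction borrows the idea of a one-step Newton estimator, the inversion iteration of Schulz [1933], and the approximate squaring by $2\times2$ matrix products of Bringmann et al. [2017, Lemma 3.3]. We adapt the last device to the matrices available in (1), and control the noise entering at every factor.

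## 3 Main Results

A *schedule* is a deterministic list of real pairs $(\alpha_n,\eta_n)_{0\le n<N}$, which may depend on $N$. Every iteration counts as one sample. We write $x_n=\theta_n-\theta^*$, take $x_0$ deterministic, and use $\|\cdot\|$ for the Euclidean and operator norms. The noise is always a square-integrable martingale difference sequence for a filtration $(\mathcal F_n)$.

### 3.1 Upper bound on Mean Squared Error

**Assumption 1.** There are $C\ge1$, $\kappa\ge2$ and $\beta\in\{0,1\}$ such that $\|A\|\le C$, and $Q=I-A+\beta A^2$ satisfies $\|Q^n\|\le Ce^{-n/\kappa}$ for all $n\ge0$.

**Assumption 2.** There are $\sigma,\nu\ge0$ with $\mathbb E[\|A^{-1}M_{n+1}\|^2\mid\mathcal F_n]\le(\sigma+\nu\|x_n\|)^2$ a.s.

**Remark 1. (Discussion on Assumption 1):** Let $A$ have distinct positive eigenvalues. Divide $A$, $b$ and the noise by $\lambda_{\max}$, which only rescales the step sizes. The assumption then holds with $\beta=0$, $\kappa=\max(2,\lambda_{\max}/\lambda_{\min})$, and $C$ the condition number of an eigenvector matrix. It also allows complex eigenvalues and Jordan blocks. We use $\beta=1$ in Theorem 3.3.

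**Remark 2. (Discussion on Noise):** The noise assumption of Ganesh et al. implies ours with $\sigma^2=\nu^2=K\|A^{-1}\|^2$. Suppose instead that one observes $b_{n+1}-A_{n+1}\theta_n$, where $(A_n,b_n)$ are i.i.d. and square-integrable with mean $(A,b)$. Minkowski's inequality then gives Assumption 2 with
$$\sigma^2=\operatorname{tr}(A^{-1}\Gamma A^{-T}),\qquad \Gamma=\operatorname{Cov}(b_1-A_1\theta^*).$$
We call $\sigma^2/N$ the Cramér–Rao error.

**Theorem 3.1.** Fix $\zeta\in(0,1]$. There is $c=c(\zeta)$ such that the following holds. For $\delta\in(0,1/2]$, put
$$\Lambda=C\kappa/\delta,\qquad H=\Lambda^{c}+\nu^2\Lambda^{c\log(\kappa\log\Lambda)}.$$
For every $N\ge H$ there is a schedule with $\alpha_n\in[0,1]$ and $\eta_n\in[-\zeta,1+\zeta]$, depending only on $N,\zeta,\delta,C,\kappa,\beta,\nu$, such that
$$\mathbb E\|x_N\|^2\le(1+\delta)\frac{\sigma^2}{N}+e^{-N/H}\|x_0\|^2$$
for every problem, in any dimension, satisfying Assumptions 1 and 2.

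*Proof.* See Appendix B.1.

### 3.2 Lower bound on Sample Complexity

**Assumption 3.** $\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]\succeq\Gamma$ a.s., for a fixed $\Gamma\succeq0$.

A schedule *reaches accuracy* $\epsilon$ if $\mathbb E\|x_N\|^2\le\epsilon$ for every unit vector $x_0$. Let
$$\varrho(A)=\min_{t\in\mathbb R}\sigma_{\min}(A-\mathrm itI).$$
When all eigenvalues have positive real part, this is the usual distance to instability [Trefethen and Embree, 2005].

**Proposition 3.2.** Let $A$ be invertible and let Assumption 3 hold. Suppose a schedule of length $N$ reaches accuracy $\epsilon\in(0,1)$.

(a) Then $N\ge(1-\sqrt\epsilon)^2\operatorname{tr}(A^{-1}\Gamma A^{-T})/\epsilon$.

(b) If $\Gamma=KI$ with $K>0$ and all $\eta_n\ge0$, then $N\varrho(A)^2\ge(1-\sqrt\epsilon)^2K/\epsilon$. The step sizes may have either sign.

*Proof.* See Appendix B.2.

**Remark 3.** Part (a) is a form of the classical Cramér–Rao bound. Suppose Assumptions 1–3 hold with $\sigma^2=\operatorname{tr}(A^{-1}\Gamma A^{-T})>0$. By (a) and Theorem 3.1, the shortest schedule reaching accuracy $\epsilon$ has length $(1+o(1))\sigma^2/\epsilon$ as $\epsilon\to0$.

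**Theorem 3.3.** For every even $d$ there is $A\in\mathbb R^{d\times d}$ with distinct eigenvalues in $[0.3,0.7]$, $\|A\|\le3$ and $\|A^{-1}\|\le80$, such that the following holds for i.i.d. $\mathcal N(0,I/d)$ noise and all $\epsilon\in(0,1/4]$.

(a) Every schedule with all $\eta_n\ge0$ that reaches accuracy $\epsilon$ has $N\ge ce^{cd}/\epsilon$, for an absolute constant $c>0$.

(b) For each $\zeta\in(0,1]$, a schedule with $\alpha_n\in[0,1]$ and $\eta_n\in[-\zeta,1+\zeta]$ reaches accuracy $\epsilon$ with $N\le c'(\zeta)/\epsilon$.

*Proof.* See Appendix B.3.

**Remark 4.** These problems satisfy Assumptions 1 and 2 of Ganesh et al. Part (a) includes every step-size sequence without momentum. So no choice of step sizes can nullify this benefit of momentum.

### 3.3 Lower bound on Burn-in

Consider the scalar problems
$$A=\lambda\in[1/\kappa,1],\qquad x_0=1,\qquad M_{n+1}=\xi_{n+1}+\xi'_{n+1}x_n, \tag{2}$$
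where all $\xi_n,\xi'_n$ are independent standard normal variables. Thus $\mathbb E[M_{n+1}^2\mid\mathcal F_n]=1+x_n^2$, and the Cramér–Rao error is $1/(N\lambda^2)$.

Call a horizon $N$ *$P$-efficient* if some schedule, with arbitrary real parameters, satisfies
$$\mathbb Ex_N^2<\frac{P}{N\lambda^2}\qquad\text{for all }\lambda\in[1/\kappa,1].$$
The optimal burn-in $H^*(\kappa,P)$ is the least positive integer $H$ such that every $N\ge H$ is $P$-efficient.

**Theorem 3.4.** For the problems (2), there are absolute constants $c,c',\kappa_0>0$ such that:

(a) For every $P>1$ and all $\kappa$ large enough in terms of $P$,
$$\frac cP\log\kappa\,\log\log\kappa\le\log H^*(\kappa,P)\le c'\log^2\kappa.$$

(b) For $\kappa\ge\kappa_0$ and $e^{-\kappa}\le\delta\le1/\kappa$,
$$c\log\kappa\,\log\frac1\delta\le\log H^*(\kappa,1+\delta)\le c'\log\kappa\,\log\frac1\delta.$$

*Proof.* See Appendix B.4.

**Remark 5.** The superpolynomial cost needs both the recursion (1) and state-dependent noise. If the term $\xi'_{n+1}x_n$ is removed, Theorem 3.1 with $\nu=0$ gives a burn-in polynomial in $\kappa/\delta$. If it is kept but the iterates are averaged, the burn-in is again polynomial (Appendix A).

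## 4 Proof Outline

### 4.1 Proof Outline of Theorem 3.1

Let $v$ be the latest displacement. Iterations with $\alpha_n=0$ can rescale $v$ and add any multiple of it to $x$. We store a large batch of observations in $v$ while barely moving $x$. We then add approximately $A^{-1}v$ to $x$, by nesting the Newton–Schulz map $r\mapsto2r-Ar^2$ about $\log\kappa$ times. Each level runs the previous one backwards at a large scale, makes one very small update, and runs it forwards again. The large terms cancel and the quadratic term survives. The noise introduced along the way has negligible weight in the output.

### 4.2 Proof Outline of Theorem 3.4

Read backwards in time, any schedule gives a Riccati equation $\dot h=ah^2$ for a function $h$ of $\lambda$, with jumps that are linear in $\lambda$. Efficiency bounds $\int(ah)^2$. State-dependent noise also limits the size of intermediate values of $h$. Together these bounds show that the logarithm of the response is within $N^{O(1)}e^{O(j)}/\sqrt{j!}$ of a polynomial of degree $4^j$ vanishing at $0$. Such a polynomial is small at $\lambda=1/\kappa$ unless its degree is a power of $\kappa$. Hence $N$ must be superpolynomial.

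## 5 Concluding Remarks

Under our assumptions, signed scalar momentum makes the final iterate of (1) statistically optimal to leading order. It can save a factor exponential in the dimension. State-dependent noise leaves the leading term unchanged, but it makes the best uniform burn-in superpolynomial. The schedule needs the horizon in advance and relies on precise cancellations, so we do not propose it for practical use.

## 6 Future Work

For a fixed factor $P$, Theorem 3.4 leaves a gap between $\kappa^{\Omega(\log\log\kappa)}$ and $\kappa^{O(\log\kappa)}$. Our lower bounds do not cover data-dependent parameters or Nesterov's extrapolated queries.

# Appendix

## A Comparison with iterate averaging

We include this standard calculation to justify Remark 5. Run (1) on (2) with $\eta_n=0$ and $\alpha_n=\alpha=\delta/\kappa$, where $\delta\le1/2$. Then
$$\mathbb Ex_{n+1}^2=\big((1-\alpha\lambda)^2+\alpha^2\big)\mathbb Ex_n^2+\alpha^2\le(1-\alpha/\kappa)\mathbb Ex_n^2+\alpha^2.$$
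So $\mathbb Ex_n^2\le2\delta$ for $n\ge n_0=\lceil\kappa^2\delta^{-1}\log(1/\delta)\rceil$. Summing the recursion gives
$$\lambda\sum_{n=n_0}^{N-1}x_n=\sum_{n=n_0}^{N-1}M_{n+1}+\frac{x_{n_0}-x_N}{\alpha}.$$
The right side has $L^2$ norm at most $\sqrt{(1+2\delta)(N-n_0)}+2/\alpha$. The tail average therefore has MSE at most $(1+O(\delta))/(N\lambda^2)$ once $N$ exceeds a fixed power of $\kappa/\delta$.

## B Proof of Main Results

### B.1 Proof of Theorem 3.1

Implicit constants here depend only on $\zeta$, and all momentum parameters lie in $[-\zeta,1+\zeta]$. Put $Z_{n+1}=A^{-1}M_{n+1}$ and $v_n=x_n-x_{n-1}$. One iteration is
$$v\leftarrow\eta v-\alpha A(x-Z),\qquad x\leftarrow x+v.$$
The $Z_n$ are orthogonal in $L^2$, and $\|Z_{n+1}\|_{L^2}\le\sigma+\nu\|x_n\|_{L^2}$.

**Lemma B.1.** If $T\ge2$ and $|u|,|q|\le T$, the map $(x,v)\mapsto(x+uv,qv)$ is realized exactly by $O(\log T)$ iterations with $\alpha=0$.

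*Proof.* See Appendix C.1.

Let $\Theta=8C\kappa$ and $\hat A=\Theta A$. Define *drifts* and *kicks* by
$$U(u)=\begin{pmatrix}I&uI\\0&I\end{pmatrix},\qquad D(a)=\begin{pmatrix}I&0\\-a\hat A&I\end{pmatrix}.$$
Lemma B.1 realizes drifts. To realize a kick with $|a|\le1/\Theta$ and batch size $B'$, repeat the following $B'$ times: make one iteration with $\alpha=|a|\Theta/B'$ and $\eta=1$, then restore $x$ using $U(-1)$. If $a<0$, negate $v$ before and after. This takes $O(B')$ iterations and performs
$$(x,v)\mapsto\big(x,\ v-a\hat A(x-\bar Z)\big),\qquad \|\bar Z\|_{L^2}\le\frac{\sigma+\nu\|x\|_{L^2}}{\sqrt{B'}}. \tag{3}$$

A *word* is a finite string of drifts and kicks, executed from right to left. Its product $G$ is a $2\times2$ matrix over the commutative ring of polynomials in $A$, with determinant $I$. Let $e_1,e_2$ be the standard block columns. For the $k$-th kick $D(a_k)$, let $G_{>k}$ be the product of the letters executed after it, and set
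$$y_k=a_k\hat A\,G_{>k}e_2.$$
The norm of a block column means the larger of the norms of its two blocks. Executing the word gives the first relation below. The second follows by telescoping, since $U(u)e_1=e_1$ and $D(a)e_1=e_1-a\hat Ae_2$:
$$\binom xv\mapsto G\binom xv+\sum_ky_k\bar Z_k,\qquad Ge_1=e_1-\sum_ky_k. \tag{4}$$

**Lemma B.2.** Let $J\ge0$ be an integer and $s\ge8C^2\kappa\,29^J$. There is a word, depending only on $C,\kappa,\beta,J,s$, with at most $4^{J+1}$ letters and parameters $|u|\le s^{J+1}$, $|a|\le1/s$, such that under Assumption 1
$$\sum_k\|y_k\|\le C\,\frac{29^J}s,\qquad \|I-\hat AG_{12}\|\le C\Big(e^{-2^J/\kappa}+\frac{29^J}s\Big).$$

*Proof.* See Appendix C.2.

**Choice of the word.** Let $\gamma=c_0\delta^2$, where the small constant $c_0=c_0(\zeta)$ is fixed at the end. Take
$$J=\lceil\log_2(\kappa\log(2C/\gamma))\rceil,\qquad m=4^{J+1},\qquad s=8C^2\kappa\,29^Jm/\gamma^2.$$
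Then $m,s\le\Lambda^{O(1)}$, $J=O(\log(\kappa\log\Lambda))$ and $\|\hat A\|\le s$. With $R=I-\hat AG_{12}$, Lemma B.2 and (4) give
$$\|R\|\le\gamma,\qquad\|G_{11}-I\|\le\gamma,\qquad\sum_k\|y_k\|\le\frac{\gamma^2}{16m}. \tag{5}$$

We also need to bound partial products. Let $F$ be the product of any number of the letters executed last. The telescoping in (4) gives $\|Fe_1\|\le2$. Since $FU(u)e_2=Fe_2+uFe_1$ and $FD(a)e_2=Fe_2$, induction gives $\|Fe_2\|\le3ms^{J+1}$. Any run of consecutive letters has product $F_1^{-1}F_2$ for two such products, and $F_1^{-1}$ is the adjugate of $F_1$. So each block of the product of a run has norm at most
$$T=18m^2s^{2J+2}\le\Lambda^{O(J)}.$$
Note that $T\ge s\ge m/\gamma$.

**One epoch.** For an integer $B$, set $B'=\lceil\gamma B/m\rceil$ and $\tau=\gamma/(4Bs)$. There is a positive integer $B_0\le\Lambda^{O(1)}+\nu^2\Lambda^{O(J)}$ such that all $B\ge B_0$ satisfy
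$$\sqrt B\ge2\nu/\gamma,\qquad\sqrt{B'}\ge12\nu T^3,\qquad m\log T+\log(1/\tau)\le\gamma B. \tag{6}$$
An epoch of size $B\ge B_0$ has three parts:

1. Make $B$ iterations with $\alpha=\tau\Theta/B$, using $\eta=0$ in the first and $\eta=1$ in the others.
2. Multiply $v$ by $1/\tau$, leaving $x$ fixed.
3. Execute the word, with batch size $B'$ in every kick.

By Lemma B.1 and (6), this takes at most $(1+c_1\gamma)B$ iterations, where $c_1=c_1(\zeta)$ does not depend on $c_0$. Restart the time index at the beginning of the epoch, and let $x^+$ be its final position. We claim that
$$\|x^+\|_{L^2}\le9\gamma\|x_0\|_{L^2}+(1+9\gamma)\frac\sigma{\sqrt B}. \tag{7}$$

To prove this, put
$$\rho=\|x_0\|_{L^2}+\frac\sigma{\sqrt B},\qquad X=\max_{i\le B}\|x_i-x_0\|_{L^2},\qquad z_i=\frac1B\sum_{l<i}(x_l-Z_{l+1}).$$
In part 1 we have $v_i=-\tau\hat Az_i$ for $1\le i\le B$. Orthogonality and $\nu\le\sqrt B$ give $\|z_i\|_{L^2}\le2(\rho+X)$. Hence $X\le2B\tau s(\rho+X)=\gamma(\rho+X)/2$, so $X\le\gamma\rho$. It follows that $\|x_i\|_{L^2}\le2\rho$ and $\|z_B\|_{L^2}\le3\rho$, and that
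$$\|x_B-z_B\|_{L^2}\le2X+\frac{\sigma+2\nu\rho}{\sqrt B}\le\frac\sigma{\sqrt B}+3\gamma\rho.$$

Part 3 starts from $(x_B,-\hat Az_B)$. Let $Y$ be the largest $L^2$ norm of the position at any of its kicks. By (3), the bound on partial products, and $\|a_k\hat A\|\le1$,
$$Y\le2T\rho+3Ts\rho+mT\,\frac{\sigma+\nu Y}{\sqrt{B'}}\le6T^3\rho+\frac Y2.$$
Here we used (6) and $\sigma/\sqrt{B'}\le\rho\sqrt{m/\gamma}$. Thus $Y\le12T^3\rho$, and (3) gives
$$\|\bar Z_k\|_{L^2}\le\rho\sqrt{m/\gamma}+\rho\le2m\rho/\gamma.$$
By (4),
$$x^+=(x_B-z_B)+(G_{11}-I)x_B+Rz_B+\sum_k(y_k)_1\bar Z_k.$$
By (5), the last three terms have $L^2$ norms at most $2\gamma\rho$, $3\gamma\rho$ and $\gamma\rho$. This proves (7).

**The full schedule.** Choose $c$ so that $H\ge2B_0/\gamma$, and let $N\ge H$. Put
$$k=\lfloor\gamma N/B_0\rfloor\ge N/H,\qquad \bar B=(1-(c_1+2)\gamma)N.$$
Run epochs of sizes $B_0+\lfloor\gamma^i\bar B\rfloor$ for $i=k-1,\dots,0$, in this order. They use at most
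$$(1+c_1\gamma)\big(\gamma N+\bar B/(1-\gamma)\big)\le(1+c_1\gamma)(1-c_1\gamma)N\le N$$
iterations. Fill the remainder with $\alpha=\eta=0$. Epoch $i$ has size at least $\gamma^i\bar B$, so iterating (7) gives
$$\|x_N\|_{L^2}\le\frac{1+9\gamma}{1-9\sqrt\gamma}\,\frac\sigma{\sqrt{\bar B}}+(9\gamma)^k\|x_0\|.$$
Squaring with $(p+q)^2\le(1+\gamma)p^2+2q^2/\gamma$, we get
$$\mathbb E\|x_N\|^2\le(1+O(\sqrt\gamma))\frac{\sigma^2}N+(162\gamma)^k\|x_0\|^2.$$
For small enough $c_0$, the first coefficient is at most $1+\delta$ and $162\gamma\le1/e$. ∎

### B.2 Proof of Proposition 3.2

Define polynomials by $p_{-1}=p_0=1$ and
$$p_{n+1}(z)=(1-\alpha_nz)p_n(z)+\eta_n(p_n(z)-p_{n-1}(z)).$$
By linearity, $x_N=p_N(A)x_0+\sum_{n<N}F_nM_{n+1}$, where each $F_n$ is a polynomial in $A$. Orthogonality and the accuracy assumption give
$$\|p_N(A)\|\le\sqrt\epsilon,\qquad\sum_n\|F_n\Gamma^{1/2}\|_F^2\le\epsilon.$$
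In particular, $\sum_n\|F_n\Gamma^{1/2}\|_F\le\sqrt{N\epsilon}$.

For $z\in\mathbb C$ and $g\in\mathbb C^d$, the sequence $p_n(z)g$ solves the error recursion with $M_{n+1}$ replaced by $p_n(z)(A-zI)g$. Therefore
$$p_N(z)I=p_N(A)+\sum_{n<N}p_n(z)F_n(A-zI). \tag{8}$$

(a) At $z=0$, (8) says $\sum_nF_n=(I-p_N(A))A^{-1}$. Hence $(1-\sqrt\epsilon)\|A^{-1}\Gamma^{1/2}\|_F\le\sqrt{N\epsilon}$.

(b) Let $z$ be purely imaginary. If $|p_n(z)|\ge|p_{n-1}(z)|\ge1$, then
$$\operatorname{Re}\frac{p_{n+1}(z)}{p_n(z)}=1+\eta_n\Big(1-\operatorname{Re}\frac{p_{n-1}(z)}{p_n(z)}\Big)\ge1.$$
By induction, $|p_n(z)|$ is nondecreasing. Choose such a $z$ and a unit vector $g$ with $\|(A-zI)g\|=\varrho(A)$. Applying (8) to $g$ and dividing by $p_N(z)$ gives $1\le\sqrt\epsilon+\varrho(A)\sqrt{N\epsilon/K}$. ∎

### B.3 Proof of Theorem 3.3

Let $k=d/2$, and let $S_0\in\mathbb R^{k\times k}$ have ones on the superdiagonal and zeros elsewhere. For a small $\iota>0$, put
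$$S=(1-\iota)S_0+\iota\operatorname{diag}(1/k,2/k,\dots,1),\qquad f(w)=0.95\,\frac{w+0.8}{1+0.8w},$$
$$F=f(S),\qquad A=\begin{pmatrix}\frac12I&I\\F-\frac34I&\frac12I\end{pmatrix}.$$
We have $\|S\|\le1$, so
$$\|(I+0.8S)x\|^2-\|(S+0.8I)x\|^2=0.36(\|x\|^2-\|Sx\|^2)\ge0.$$
Thus $\|F\|\le0.95$ and $\|A\|\le3$. Direct multiplication gives $Q=I-A+A^2=\operatorname{diag}(F,F)$. So Assumption 1 holds with $\beta=1$, $C=3$ and $\kappa=20$, and $\|A^{-1}\|=\|(I-A)(I-Q)^{-1}\|\le80$.

The eigenvalues of $A$ are $\frac12\pm\sqrt{f(\iota l/k)-3/4}$ for $1\le l\le k$. Since $f$ is increasing on $[0,1]$ and $f(0)=0.76$, they are distinct and lie in $[0.3,0.7]$ for small $\iota$.

(a) Let $z=\mathrm i/\sqrt2$. Then $|1-z+z^2|=\sqrt3/2<0.95$, so $1-z+z^2=f(w)$ for an absolute constant $w$ with $0<|w|<1$. We use the standard pseudo-eigenvector $g=(1,w,\dots,w^{k-1})^T$ of the shift, for which $\|(S_0-wI)g\|=|w|^k$. We have
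$$F-f(w)I=\frac{0.342}{1+0.8w}(I+0.8S)^{-1}(S-wI),$$
and the factor in front of $S-wI$ has norm at most $8.55$. So $\|(F-f(w)I)g\|\le9|w|^k$ for small $\iota$. Finally,
$$(A-zI)\binom{g}{(z-\frac12)g}=\binom0{(F-f(w)I)g}.$$
Hence $\varrho(A)\le9|w|^k$. Proposition 3.2(b) with $K=1/d$ gives $N\ge|w|^{-d}/(324\,d\,\epsilon)$.

(b) Apply Theorem 3.1 with $\sigma=80$, $\nu=0$ and $\delta=1/2$. Then $H$ depends only on $\zeta$, and for $N\ge H$ the MSE is at most $(9600+H)/N$. ∎

### B.4 Proof of Theorem 3.4

**Upper bounds.** Apply Theorem 3.1 with $\zeta=C=1$, $\beta=0$, $\sigma=1/\lambda$, $\nu=\kappa$, and $\delta/2$ in place of $\delta$. The schedule does not depend on $\lambda$. For $N\ge4H^2/\delta$ we have $e^{-N/H}<2H^2/N^2\le\delta/(2N)$. So $H^*(\kappa,1+\delta)\le4H^2/\delta$.

In the range of (b), $\log\Lambda\le3\log(1/\delta)\le3\kappa$, which gives the upper bound in (b). Taking $\delta=1/\kappa\le P-1$ gives the one in (a).

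**Backward representation.** Fix a schedule showing that $N$ is $P$-efficient. The MSE is a polynomial in $\lambda$ and the parameters, and the defining inequality is strict on a compact interval. After a small perturbation we may therefore assume that all $\eta_n\ne0$.

Put $\pi_{-1}=1$ and $\pi_n=\eta_0\cdots\eta_n$, and use the state $(x_n,(x_n-x_{n-1})/\pi_{n-1})$. Set $u_k=\pi_{N-k}$ and $a_k=\alpha_{N-k}/\pi_{N-k}$. The noiseless map from time $N-k$ to time $N$ is
$$\Phi_k=\begin{pmatrix}\phi_k&\psi_k\\\tilde\phi_k&\tilde\psi_k\end{pmatrix}=\Phi_{k-1}\begin{pmatrix}1&u_k\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-a_k\lambda&1\end{pmatrix},\qquad\Phi_0=I.$$
Thus $\det\Phi_k=1$ and
$$\psi_k=\psi_{k-1}+u_k\phi_{k-1},\qquad\Delta_k:=\phi_{k-1}-\phi_k=a_k\lambda\psi_k. \tag{9}$$
The second row obeys the same recurrences. The coefficient of $M_{N-k+1}$ in $x_N$ is $a_k\psi_k$. Efficiency therefore reads
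$$\lambda^2\phi_N^2+\sum_{k=1}^N\Delta_k^2\big(1+\mathbb Ex_{N-k}^2\big)<\frac PN\qquad\text{for all }\lambda\in[1/\kappa,1]. \tag{10}$$

**Lemma B.3.** Assume (10). Let $j\ge1$ and $1\le n\le N$ be integers, let $\ell>0$, and let $100\cdot16^j/\kappa\le L\le1$. Suppose that for every $\lambda\in[1/\kappa,L]$,
$$\phi_k(\lambda)\in[\tfrac12,\tfrac32]\quad(0\le k\le n),\qquad n\sum_{k\le n}\Delta_k(\lambda)^2\le\ell^2.$$
Then, for $1/\kappa\le\lambda\le L/(100\cdot16^j)$,
$$|\log\phi_n(\lambda)|\le\frac1{16}\max_{[1/\kappa,L]}|\log\phi_n|+2\mathcal E,\qquad \mathcal E=24\sqrt P\,N^2\,\frac{(98\ell)^j}{\sqrt{j!}}.$$

*Proof.* See Appendix C.3.

**Lower bound in (a).** Put
$$q=\lceil32P\rceil,\qquad j=\Big\lfloor\frac{\log\kappa}{6q}\Big\rfloor,\qquad L_i=(100\cdot16^j)^{-i}.$$
For large $\kappa$ we have $j\ge2$, so $100\cdot16^j\le e^{6j}$ and $L_q\ge1/\kappa$. Suppose that
$$2P\kappa^2\le N\le j^{j/5}.$$
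Take $\ell=\sqrt P$, which satisfies the second hypothesis of Lemma B.3 by (10). Since $j!\ge(j/e)^j$, we have $\mathcal E\le1/20$ once $\kappa$ is large in terms of $P$.

Let $n_i=\min(N,i\lceil N/q\rceil)$. We show by induction on $i\le q$ that
$$|\phi_k(\lambda)-1|\le\tfrac14\qquad\text{for }k\le n_i,\ \lambda\in[1/\kappa,L_i].$$
The case $i=0$ is immediate. Assume the claim for some $i<q$. By (10) and Cauchy–Schwarz, $\phi_k$ changes by at most $\sqrt{2P/q}\le1/4$ over $\lceil N/q\rceil$ consecutive indices. So $\phi_k\in[1/2,3/2]$ on $[1/\kappa,L_i]$ for $k\le n_{i+1}$. Apply Lemma B.3 with $L=L_i$ to each $n\le n_{i+1}$. On $[1/\kappa,L_{i+1}]$ it gives
$$|\log\phi_n|\le\frac{\log2}{16}+\frac1{10}<\frac15,$$
which completes the induction.

In particular $\phi_N(1/\kappa)\ge3/4$. But (10) gives $\phi_N(1/\kappa)^2<P\kappa^2/N\le1/2$, a contradiction. So no horizon in $[2P\kappa^2,j^{j/5}]$ is $P$-efficient. For large $\kappa$ this interval contains integers, and hence
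$$\log H^*\ge\frac j5\log j\ge\frac cP\log\kappa\,\log\log\kappa.$$

**Lower bound in (b).** Let $P=1+\delta$, and take $\kappa_0$ large enough that $\delta\le1960^{-2}$. Suppose $N\ge2\kappa^2/\delta^2$. By (10), $|\phi_N|\le\delta$. Since $\sum_k\Delta_k=1-\phi_N$,
$$\sum_{k=1}^N\Big(\Delta_k-\frac1N\Big)^2\le\frac{(1+\delta)-2(1-\delta)+1}N=\frac{3\delta}N.$$
Let $n=\lceil12\delta N\rceil$ and $\tau=n/N\in[12\delta,13\delta]$. Then $n\sum_{k\le n}(\Delta_k-1/N)^2\le\tau^2/4$. Consequently, on $[1/\kappa,1]$,
$$\Big(n\sum_{k\le n}\Delta_k^2\Big)^{1/2}\le\frac{3\tau}2\le20\delta,\qquad\frac\tau2\le1-\phi_n\le\frac{3\tau}2.$$
It follows that $|\phi_k-1|\le20\delta$ for $k\le n$, and that $\tau/2\le|\log\phi_n|\le2\tau$.

Apply Lemma B.3 with $L=1$, $\ell=20\delta$ and $j=\lfloor(\log\kappa)/6\rfloor$, at $\lambda=1/\kappa$. It gives $\tau/2\le\tau/8+2\mathcal E$, so $\mathcal E\ge2\delta$. As $98\ell\le\sqrt\delta$, we obtain
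$$17N^2\ge\delta^{1-j/2}.$$
Thus no horizon with $2\kappa^2/\delta^2\le N<\delta^{1/2-j/4}/\sqrt{17}$ is $(1+\delta)$-efficient. Since $\kappa\le1/\delta$, this range contains integers when $\kappa_0$ is large. Hence $\log H^*\ge c\log\kappa\,\log(1/\delta)$. ∎

## C Proof of Auxiliary Lemmas

### C.1 Proof of Lemma B.1

With $\alpha=0$, the successive displacements are $q_1v,q_2v,\dots$, where $q_0=1$ and $q_i=\eta_iq_{i-1}$. We need the last $q_i$ to equal $q$, and $\sum_{i\ge1}q_i=u$.

Choose $m=O(\log T)$ with $Y:=\zeta^2(1+\zeta)^m\ge(2m+4)T$. Suppose the current value $y$ has $|y|\ge\zeta^2$, and let $h\in[0,Y]$. A *ramp to height $h$* is the sequence
$$\operatorname{sgn}(y)\min\{(1+\zeta)^i|y|,h\},\qquad1\le i\le m.$$
It ends at $\operatorname{sgn}(y)h$ and uses parameters in $[0,1+\zeta]$.

Given $h_+,h_-\in[1,Y]$, start from $1$ and proceed as follows:

1. Ramp to height $h_+$, then step to $-\zeta$.
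2. Ramp to height $h_-$, then step to $\zeta$.
3. If $q<0$, step to $-\zeta^2$.
4. Ramp to height $|q|$.

The single steps use parameters in $[-\zeta,0)$, and the final value is $q$. The sum of the values is continuous in $(h_+,h_-)$. At $(Y,1)$, the first ramp contributes at least $Y$. There are at most $2m+3$ other terms, each of modulus at most $T$, so the sum is at least $T$. In the same way, the sum is at most $-T$ at $(1,Y)$. By the intermediate value theorem, some choice gives the sum $u$. ∎

### C.2 Proof of Lemma B.2

Use the norm $|x|=\sup_{n\ge0}e^{n/\kappa}\|Q^nx\|$ and its operator norm. Then $|Q|\le e^{-1/\kappa}$, and $|X|\le\|X\|\le C|X|$ for every $X$ commuting with $Q$. From $A^{-1}=(I-\beta A)(I-Q)^{-1}$ we get $|A^{-1}|\le4C\kappa$. Hence $|\hat A^{-1}|\le1/2$. Also $|\hat A|\le s$.

For a word, write $w=\sum_k|y_k|$ and $R=I-\hat AG_{12}$. For $0\le j\le J$, put $\mu_j=29^j/s\le1/(8\kappa)$. It suffices to construct words $W_j$ with
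$$w\le\mu_j,\qquad|R|\le e^{-2^j/\kappa}+\mu_j. \tag{11}$$

**The first word.** Let $W_0=U(s)D(a)U(u)$, with $u=1/\Theta-s$ and $a=\beta/(\Theta^2su)$. Then
$$G_{12}=(s+u)I-asu\hat A=(I-\beta A)/\Theta,$$
so $R=Q$. Also $w=s|a\hat A|\le C/(\Theta|u|)\le1/s$.

**Two operations on words.** For $t\ge1$, form $W^{[t]}$ by multiplying every drift parameter by $t$ and dividing every kick parameter by $t$. With $\Sigma=\operatorname{diag}(I,I/t)$, its product is $G^{[t]}=\Sigma G\Sigma^{-1}$. Each $y_k$ becomes $\Sigma y_k$, so $w$ does not increase.

Form $W^{-1}$ by reversing the letters and negating their parameters. Its product is $G^{-1}$. The letters executed after its copy of kick $k$ have product $G^{-1}G_{>k}D(a_k)$. Since $D(a_k)e_2=e_2$, the column $y_k$ becomes $-G^{-1}y_k$.

**The induction step.** Suppose $W=W_j$ satisfies (11), and define
$$W_{j+1}=W^{[2]}\;W^{[s]}\;D(-s^{-2})\;(W^{[s]})^{-1}.$$
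Write $r=G_{12}$ and $g=G_{22}$. By (11), $|R|\le1$, so $|\hat Ar|\le2$ and $|r|\le1$. By (4), both $|G_{11}-I|$ and $|G_{21}|$ are at most $\mu_j\le1/16$. The determinant identity gives $g=G_{11}^{-1}(I+rG_{21})$, so $|g|\le2$.

The last three factors of $W_{j+1}$ have product
$$S=I+\frac{\hat A}{s^2}\binom{sr}{g}\begin{pmatrix}g&-sr\end{pmatrix}=\begin{pmatrix}I+\hat Arg/s&-\hat Ar^2\\ \hat Ag^2/s^2&I-\hat Arg/s\end{pmatrix}.$$
In each block row of $S$ and of $G^{[2]}$, the norms sum to at most $4$. From left to right, the four factors of $W_{j+1}$ therefore contribute at most $w$, $4w$, $8/s$ and $16w$ to the new weight. For the last factor, this is because the new columns are $-G^{[2]}S\Sigma y_k$, with $\Sigma=\operatorname{diag}(I,I/s)$. The new weight is thus at most $21\mu_j+8/s\le\mu_{j+1}$.

The upper right block of $G^{[2]}S$ is $-G_{11}\hat Ar^2+2r(I-\hat Arg/s)$. So the new residual is
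$$R'=R^2+(\hat Ar)^2\big(G_{11}-I+2g/s\big).$$
It satisfies
$$|R'|\le e^{-2^{j+1}/\kappa}+3\mu_j+4(\mu_j+4/s)\le e^{-2^{j+1}/\kappa}+\mu_{j+1}.$$
This proves (11).

Each step turns a word of $m$ letters into one of $3m+1$ letters. It multiplies drift parameters by at most $s$, and keeps kick parameters at most $1/s$ in modulus. The size bounds follow. ∎

### C.3 Proof of Lemma B.3

**Step 1: state-dependent noise limits amplification.** We show that
$$|a_ka_l|\,\lambda^2\psi_k^2\le6\sqrt P\qquad(1\le k\le l\le n,\ \lambda\in[1/\kappa,L]). \tag{12}$$
For $l=k$, the left side is $\Delta_k^2\le1$. Now fix $k$, and for $l\ge k$ set
$$\chi_l=(\Phi_k^{-1}\Phi_l)_{11}=\tilde\psi_k\phi_l-\psi_k\tilde\phi_l,\qquad\text{so that }\chi_k=1.$$
The matrix $\Phi_k^{-1}\Phi_l$ is the noiseless map from time $N-l$ to time $N-k$. As in (9), for $l>k$ the coefficient of $M_{N-l+1}$ in $x_{N-k}$ is $(\chi_{l-1}-\chi_l)/\lambda$. Every noise term has variance at least $1$, and $\lambda\le1$. Therefore
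$$\mathbb Ex_{N-k}^2\ge\sum_{i>k}(\chi_{i-1}-\chi_i)^2\ge\frac{(\chi_l-1)^2}N.$$
With (10), this gives $|\Delta_k\chi_l|\le\sqrt P+|\Delta_k|\le2\sqrt P$ for all $l\ge k$.

For $l>k$, the recurrences (9) and $\det\Phi_l=1$ give
$$\chi_l\phi_{l-1}-\chi_{l-1}\phi_l=a_l\lambda\psi_k.$$
Multiplying by $\Delta_k=a_k\lambda\psi_k$ and using $|\phi_{l-1}|,|\phi_l|\le3/2$ proves (12).

**Step 2: a Riccati equation.** Let $\Omega=\{0\}\cup[1/\kappa,L]$, and note that $\phi_k(0)=1$. Interpolate $\phi_k$ linearly to real times $t\in[0,n]$. For $t\in(k-1,k]$, put $a_t=a_k$ and $h_t=\lambda\psi_k/\phi_t$.

By (9), $\dot h_t=a_th_t^2$ between integers, and $h$ jumps by $u_k\lambda$ just after time $k-1$. Also $\frac d{dt}\log\phi_t=-a_th_t$. As functions on $\Omega$,
$$h_t=\lambda\sum_{k\le\lceil t\rceil}u_k+\int_0^ta_sh_s^2\,ds,\qquad\log\phi_n=-\int_0^na_th_t\,dt. \tag{13}$$
Since $\phi_t\ge1/2$, the hypothesis on $\Delta_k$ and (12) give, at every point of $\Omega$,
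$$\int_0^n(a_th_t)^2dt\le\frac{4\ell^2}n,\qquad|a_t|\int_0^t|a_s|h_s^2\,ds\le24\sqrt P\,n. \tag{14}$$

**Step 3: approximation operators.** Let $\mathcal P_r$ be the polynomials of degree at most $r$ that vanish at $0$. Let $E_r(g)$ be the distance from $g$ to $\mathcal P_r$ in the supremum norm $\|\cdot\|_\Omega$.

For $1\le r\le4^j$ we use the classical discrete de la Vallée Poussin means. Write $\lambda(\omega)=L\sin^2(\omega/2)$ and $\omega_i=\pi i/(2r)$ for $0\le i<4r$. Each nonzero $\lambda(\omega_i)$ is at least $L/(4r^2)\ge1/\kappa$, so all these nodes lie in $\Omega$. With the Fejér kernel $K_r(\omega)=\sum_l(1-|l|/r)_+e^{\mathrm il\omega}\ge0$, define
$$(V_r^0g)(\lambda(\omega))=\frac1{4r}\sum_{i=0}^{4r-1}g(\lambda(\omega_i))\,(2K_{2r}-K_r)(\omega-\omega_i).$$
This operator has three properties:

- The right side is an even trigonometric polynomial of degree less than $2r$. So $V_r^0g$ is a polynomial in $\lambda$ of degree less than $2r$.
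- The Fourier coefficients of $2K_{2r}-K_r$ equal $1$ for $|l|\le r$ and vanish for $|l|\ge2r$. So $V_r^0$ fixes polynomials of degree at most $r$.
- Both Fejér kernels average to $1$ over any translate of the nodes. So at each point of $[0,L]$, the weights on the values of $g$ have absolute sum at most $3$.

Set $V_rg=V_r^0g-(V_r^0g)(0)$. This operator maps into $\mathcal P_{2r}$, fixes $\mathcal P_r$, and has weights of absolute sum at most $6$. In particular,
$$\|g-V_rg\|_\Omega\le7E_r(g). \tag{15}$$

**Step 4: factorial decay.** By (14) and Minkowski's inequality, at each point of $\Omega$,
$$\Big(\int_0^na_s^2(h_s+V_rh_s)^2ds\Big)^{1/2}\le\frac{14\ell}{\sqrt n}.$$
In the first identity of (13), write
$$h_s^2=(V_rh_s)^2+(h_s+V_rh_s)(h_s-V_rh_s).$$
Both $\lambda$ and $(V_rh_s)^2$ belong to $\mathcal P_{4r}$. Cauchy–Schwarz and (15) therefore give
$$E_{4r}(h_t)^2\le\frac{(98\ell)^2}n\int_0^tE_r(h_s)^2ds.$$
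Apply this for $r=1,4,\dots,4^{j-1}$. The $j$ nested integrals contribute $t^j/j!\le n^j/j!$, so
$$E_{4^j}(h_t)\le\frac{(98\ell)^j}{\sqrt{j!}}\sup_{s\le t}E_1(h_s).$$
By (13) and the second bound in (14), $|a_t|\sup_{s\le t}E_1(h_s)\le24\sqrt P\,n$. Since $E_{4^j}$ is a seminorm, the second identity of (13) now yields
$$E_{4^j}(\log\phi_n)\le\int_0^n|a_t|E_{4^j}(h_t)\,dt\le\mathcal E.$$

**Step 5: small eigenvalues.** Choose $p\in\mathcal P_{4^j}$ with $\|\log\phi_n-p\|_\Omega\le\mathcal E$. Since $p=V^0_{4^j}p$,
$$\max_{[0,L]}|p|\le3\big(\|\log\phi_n\|_\Omega+\mathcal E\big).$$
Markov's inequality states that a polynomial $p$ of degree at most $r$ satisfies $\max_{[0,L]}|p'|\le(2r^2/L)\max_{[0,L]}|p|$. As $p(0)=0$, for $0\le\lambda\le L/(100\cdot16^j)$ we get
$$|p(\lambda)|\le0.06\big(\|\log\phi_n\|_\Omega+\mathcal E\big).$$
For such $\lambda\ge1/\kappa$, adding the approximation error $\mathcal E$ proves the lemma. ∎
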